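# Minimax estimation of the maximal nonlinear conditional correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate for estimating the maximal nonlinear conditional correlation $\rho_1(X,Y|Z=z)$ is determined for Hölder conditional densities, in all dimensions and for all degrees of smoothness. If $\alpha$, $\beta$ and $\gamma$ are the ratios of dimension to smoothness for $X$, $Y$ and $Z$, the rate is exactly $n^{-2/(4+\alpha+\beta+2\gamma)}$. It is attained simultaneously for all $z$ and all conditional canonical coefficients, with no logarithmic loss and no smoothness of the density of $Z$. The rates for $\rho_1^2$, $E\rho_1$ and $E\rho_1^2$ are found up to logarithmic factors. The rate for the square has an elbow, and averaging over $Z$ never improves the exponent. When $Z$ is present, measuring the average conditional dependence is shown to be polynomially harder than detecting it.

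## 1. Introduction

The question studied in this paper is how accurately the maximal nonlinear conditional correlation of two random vectors $X$ and $Y$ given a third vector $Z$ can be estimated from $n$ i.i.d. observations. Huang [14] introduced this measure, $\rho_1(X,Y|Z)$, as the largest conditional correlation between a function of $(X,Z)$ and a function of $(Y,Z)$. It is symmetric, it is unchanged by one-to-one transforms of $X$ and of $Y$, and it vanishes exactly under conditional independence. When $Z$ is absent, it is the maximal correlation studied by Rényi [20].

In [14], $\rho_1(z)=\rho_1(X,Y|Z=z)$ is estimated by a kernel-weighted canonical analysis of $p$ functions of $X$ and $q$ functions of $Y$. A weighted sum of the squared estimates, aimed at a multiple of $E\rho_1^2(Z)$, is then used to test conditional independence. The theory there requires $p$, $q$ and the number of evaluation points to be $O((\ln n)^{1/16})$, so it leaves open what accuracy is attainable.

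For the unconditional problem, nonlinear canonical analysis was developed by Breiman and Friedman [5], Dauxois and Nkiet [9] and Fukumizu, Bach and Gretton [13]. Burman [6] and Fan and Lian [12] obtained rates for the canonical functions. Sharp thresholds are known in spiked linear models; see, for example, [19] and [11]. For the conditional problem, the limits of testing without regularity conditions are studied in [22, 23], and minimax tests under total variation separation in [18]. Measures of a different kind, which are integrals of squared regression functions, are estimated in [1, 10]. To my knowledge, the minimax rate for the maximal correlation itself was not known, even without conditioning.

Let $\alpha$, $\beta$ and $\gamma$ be the ratios of dimension to smoothness for $X$, $Y$ and $Z$, and put
$$
\varepsilon_n=n^{-2/(4+\alpha+\beta+2\gamma)},\qquad
\delta_n=n^{-1/(2+\gamma)}+\varepsilon_n^2,\qquad
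\tau_n=n^{-2/(4+\alpha+\beta+\gamma)}.
$$
The following minimax rates are established.

| Problem | Rate |
|---|---|
| Estimating $\rho_1(z)$, at one point or uniformly | $\varepsilon_n$ |
| Estimating $E\rho_1(Z)$ or $(E\rho_1^2(Z))^{1/2}$ | $\varepsilon_n$, up to a factor $\ln n$ |
| Estimating $\rho_1^2(z)$ or $E\rho_1^2(Z)$ | $\delta_n$, up to powers of $\ln n$ |
| Smallest detectable value of $(E\rho_1^2(Z))^{1/2}$ | $\tau_n$ |

The classical rate for the conditional density is $n^{-2/(4+2\alpha+2\beta+2\gamma)}$. Thus, in the estimation of $\rho_1$, the vectors $X$ and $Y$ count at half their dimensions while $Z$ counts in full. If $\alpha+\beta\le4+2\gamma$, the square has the exponent of an ordinary regression on $Z$ alone. On the other hand, the single number $E\rho_1^2(Z)$ has the same exponent as the whole function $\rho_1^2$. When $Z$ is present, it is not root-$n$ estimable for any finite smoothness. No gap between canonical coefficients is assumed, and the coefficients may vanish.

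Several known ideas are used.

- Estimating a square without its diagonal terms goes back to Bickel and Ritov [2]. The resulting $(pq)^{1/4}$ noise level for $p\times q$ matrices appears in Cai and Zhang [8].
- Cubic expansions about a pilot estimator come from [3, 16], and the truncation of high-order terms by resolution comes from [21].
- The lower bounds combine second moment calculations as in [15, 19] with the moment matching of Lepski, Nemirovski and Spokoiny [17].

The main new step is a canonical analysis in which the bandwidth in $z$ depends on the resolution in $x$, together with a perturbation bound that controls all its eigenvalues without a gap.

Section 2 describes the model. The estimators and the theorems are in Section 3, followed by an example in Section 4 and remarks in Section 5. The proofs are collected in Section 6.

## 2. Conditional canonical coefficients

Let $X$, $Y$ and $Z$ take values in unit cubes of dimensions $d_X\ge1$, $d_Y\ge1$ and $d\ge0$, where $d=0$ means that there is no conditioning. For $s>0$, let $k$ be the largest integer less than $s$. The norm $\|g\|_{C^s}$ is the maximum of the supremum norms of the derivatives of $g$ of orders $0,\dots,k$ and the $(s-k)$-Hölder constants of those of order $k$. Fix $s_X,s_Y,s_Z>0$ and $L>1$, and let $\mathcal P$ be the class of distributions satisfying the following conditions.

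**(H1)** $Z$ has a density with $1/L\le f_Z\le L$.

**(H2)** $(X,Y)$ has a conditional density $f(x,y|z)$. Its $C^{s_X}$ norm in $x$, its $C^{s_Y}$ norm in $y$ and its $C^{s_Z}$ norm in $z$ are at most $L$, whatever the values of the other two arguments.

**(H3)** $f_{X|Z}\ge1/L$ and $f_{Y|Z}\ge1/L$.

Condition (H3) is the one used in the example of [14]. Put
$$\alpha=d_X/s_X,\qquad\beta=d_Y/s_Y,\qquad\gamma=d/s_Z.$$
By symmetry, it is assumed that $\alpha\le\beta$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, on $z$ or on the member of $\mathcal P$. The letter $\Lambda$ denotes a quantity of the form $C(\ln n)^C$. All three may change from line to line, and $n$ is always taken to be large.

For fixed $z$, write $v(x)=f_{X|Z}(x|z)$, $w(y)=f_{Y|Z}(y|z)$ and $U(y)=f(\cdot,y|z)\in L^2(dx)$. With $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ taken in $L^2(dx)$, define
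$$
V(\phi)=\int\phi^2v\,dx,\qquad S(\phi)=\int\frac{\langle U(y),\phi\rangle^2}{w(y)}\,dy .
$$
These are the second moments of $\phi(X)$ and of $E(\phi(X)|Y,Z)$ given $Z=z$. In particular, $S(\phi)\le V(\phi)\asymp\|\phi\|^2$. In $L^2(v\,dx)$, $S$ is the quadratic form of the compact operator
$$
T\phi(x)=\frac1{v(x)}\int f(x,y|z)\,\frac{\langle U(y),\phi\rangle}{w(y)}\,dy. \tag{2.1}
$$
Denote its eigenvalues by $1=\rho_0^2(z)\ge\rho_1^2(z)\ge\cdots$. The $\rho_i(z)$'s are the conditional canonical coefficients.

**Fact 1.** *The measure $\rho_1(X,Y|Z)$ of [14] equals $\rho_1(Z)$ almost surely, and*
$$\sup_i|\rho_i(z)-\rho_i(z')|\le C|z-z'|^{\min(s_Z,1)}.$$

*Proof.* The $\rho_i(z)$'s are the singular values of the kernel $f(x,y|z)/\sqrt{v(x)w(y)}$, and the value $\rho_0=1$ corresponds to constant functions. Hence no conditionally centered and standardized pair has conditional correlation above $\rho_1(Z)$. Pairs from countable dense subsets of $L^2(dx)$ and $L^2(dy)$, centered and standardized given $Z$, approach this bound at every $z$. The second claim holds because singular values are 1-Lipschitz in the $L^2$ norm of the kernel. $\square$

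## 3. Estimators and minimax rates

### 3.1. Estimation of $\rho_i(z)$

For $m=0,1,\dots$, divide the range of $X$ into dyadic cubes of side $2^{-\lceil m/s_X\rceil}$, called cubes of level $m$. Let $H_m$ be the space of functions that are polynomials of degree less than $s_X$ on each cube. Let $P_m$ denote both the orthogonal projection onto $H_m$ and its kernel. The kernel vanishes unless its two arguments lie in the same cube, and
$$
\dim H_m\asymp2^{\alpha m},\qquad|P_m(x,x')|\le C2^{\alpha m},\qquad\|g-P_mg\|_\infty\le C2^{-m}\|g\|_{C^{s_X}}. \tag{3.1}
$$
Put $P_{-1}=0$ and $\Delta_j=P_j-P_{j-1}$. Projections $Q_m$ for $Y$, and cubes of level $m$ for $Z$, are defined in the same way using $s_Y$ and $s_Z$.

The construction has a parameter $\theta\in[0,1]$. Put
$$
\alpha_*=\frac{2\alpha}{2+\alpha},\qquad\kappa=\max\Big\{\frac{\alpha+\beta}2,\ \theta(2+\gamma)+(1-\theta)\alpha_*\Big\}.
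$$
Let $K$ be the largest integer with $2^{K(2+\gamma+\kappa)}\le n$, and let
$$
\varepsilon=2^{-K},\qquad M_j=K+\lfloor\theta(K-j)\rfloor\quad(0\le j\le K).
$$
Since $\alpha_*<\alpha\le\beta$, one has $\varepsilon\asymp\varepsilon_n$ for all sufficiently small $\theta\ge0$. For $\theta=1$, one has $\varepsilon^2\asymp\delta_n$.

Fix $z$, and split the sample into blocks $0,\dots,5$ of size $\lfloor n/6\rfloor$. Within a block, consider the least squares fit of a polynomial of degree less than $s_Z$ on the level $m$ cube containing $z$. Let $W_{m,\ell}$ be the weight of observation $\ell$ in the fitted value at $z$; the weights are set to zero if the fit is not unique. Define
$$
\hat F_m(y)=\sum_\ell W_{m,\ell}\,Q_m(y,Y_\ell)\,P_K(\cdot,X_\ell)\in H_K .
$$
A superscript will indicate the block. From block 0, let $\tilde w$ be $\langle\hat F_{\lceil K/2\rceil},1\rangle$ truncated to $[1/L,L]$, and let
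$$
\hat V(\phi)=\sum_{j=0}^K\sum_\ell W_{M_j,\ell}\big\{(P_j\phi)^2(X_\ell)-(P_{j-1}\phi)^2(X_\ell)\big\},\qquad\phi\in H_K .
$$

Two estimators of $S$ are used. The first is intended for small coefficients. It takes $\theta=0$ and is
$$
\hat S_1(\phi)=\int\frac{\langle\hat F^{(1)}_K(y),\phi\rangle\langle\hat F^{(2)}_K(y),\phi\rangle}{\tilde w(y)}\,dy .
$$

The second also corrects for the error in $\tilde w$. For $0\le j\le K$ and $j<m\le M_j$, put
$$
\hat U_{j,j}=\Delta_j\hat F_j,\qquad\hat U_{j,m}=\Delta_j(\hat F_m-\hat F_{m-1}),
$$
and for $0\le m\le M_0$ put $\hat w_m=\langle\hat U_{0,m},1\rangle$. With $(c_0,c_1,c_2,c_3)=(4,-6,4,-1)$,
$$
\sum_{k=0}^3\frac{c_kw^k}{\tilde w^{k+1}}=\frac{1-(1-w/\tilde w)^4}{w}. \tag{3.2}
$$
This identity suggests
$$
\hat S_2(\phi)=\sum_{k=0}^3c_k{\sum}^*\int\frac{\langle\hat U^{(1)}_{j_1,m_1},\phi\rangle\langle\hat U^{(2)}_{j_2,m_2},\phi\rangle}{\tilde w^{k+1}}\prod_{b=3}^{k+2}\hat w^{(b)}_{m_b}\,dy, \tag{3.3}
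$$
where $\sum^*$ runs over all indices in the stated ranges for which $m_1+\cdots+m_{k+2}\le2K$.

For a quadratic form $\hat S$ on $H_K$, let $\lambda_0(\hat S)\ge\lambda_1(\hat S)\ge\cdots$ be its eigenvalues relative to $\hat V$, truncated to $[0,1]$. Set $\lambda_i(\hat S)=0$ if $i\ge\dim H_K$ or if $\hat V$ is not positive definite. An event is said to hold *with high probability* if its probability is at least $1-n^{-A}$, where $A$ is any fixed number and constants may depend on $A$.

**Lemma 1.** *Suppose that (H1)–(H3) hold, fix $z$ and write $\rho_i=\rho_i(z)$.*

*(i) For $\theta=0$, with high probability,*
$$\big|\lambda_i(\hat S_1)^{1/2}-\rho_i\big|\le C(\varepsilon+\varepsilon^{1/3}\rho_i)\qquad\text{for all }i.$$

*(ii) For $\theta\in[0,1]$, with probability at least $3/4$,*
$$|\lambda_i(\hat S_2)-\rho_i^2|\le\Lambda(\varepsilon^2+\varepsilon^{1+\theta}\rho_i^{1-\theta})\qquad\text{for all }i.$$

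The proof of Lemma 1 is in Section 6.1. To obtain the final estimators, divide the sample into $\lceil C\ln n\rceil$ groups of equal size, with $C$ large. Let $\hat\lambda_{i,\theta}(z)$ be a median of the values of $\lambda_i(\hat S_2)$ computed from these groups. Choose $\theta_0\in(0,1]$ so small that $\kappa=(\alpha+\beta)/2$. With $\hat S_1$ computed from the whole sample, put
$$
\hat\rho_i(z)=\begin{cases}\lambda_i(\hat S_1)^{1/2},&\text{if }\lambda_i(\hat S_1)^{1/2}\le\varepsilon_n^{2/3};\\[2pt]\hat\lambda_{i,\theta_0}(z)^{1/2},&\text{otherwise.}\end{cases} \tag{3.4}
$$
Both $\hat\rho_i$ and $\hat\lambda_{i,1}$ are computed on a grid of mesh $n^{-1/\min(s_Z,1)}$ and extended to other points by using a nearest grid point.

### 3.2. Minimax rates and tests of conditional independence

**Theorem 3.1.** *For every distribution in $\mathcal P$,*
$$
E\sup_{i,z}|\hat\rho_i(z)-\rho_i(z)|\le C\varepsilon_n,\qquad
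E\sup_{i,z}|\hat\lambda_{i,1}(z)-\rho_i^2(z)|\le C(\ln n)^C\delta_n .
$$

For a real parameter $\vartheta$, let $\mathcal R_n(\vartheta)=\inf_{\hat\vartheta}\sup_{\mathcal P}E|\hat\vartheta-\vartheta|$, where the infimum is over all estimators.

**Theorem 3.2.** *For every fixed $z$,*
$$
\mathcal R_n(\rho_1(z))\asymp\mathcal R_n\big(\sup\nolimits_{z'}\rho_1(z')\big)\asymp\varepsilon_n,\qquad
c\delta_n\le\mathcal R_n(\rho_1^2(z))\le C(\ln n)^C\delta_n .
$$
*If $\vartheta$ is $E\rho_1(Z)$ or $(E\rho_1^2(Z))^{1/2}$, then*
$$
\frac{c\varepsilon_n}{\ln n}\le\mathcal R_n(\vartheta)\le C\varepsilon_n .
$$
*Moreover,*
$$
\frac{c\delta_n}{\ln n}\le\mathcal R_n(E\rho_1^2(Z))\le C(\ln n)^C\delta_n .
$$
*The lower bounds remain true when $f_Z$, $f_{X|Z}$ and $f_{Y|Z}$ are known to be uniform.*

These theorems are proved in Sections 6.2 and 6.3. The next result gives the rates for testing. Its first part is obtained by standard methods and is included for comparison with Theorem 3.2.

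**Theorem 3.3.** *Fix $a\in(0,1/2)$, and consider testing the conditional independence of $X$ and $Y$ given $Z$ within $\mathcal P$. There are constants $c$ and $C$ with the following properties.*

*(i) Some test has both maximal error probabilities at most $a$ for the alternative $(E\rho_1^2(Z))^{1/2}\ge C\tau_n$. No test has this property when $C$ is replaced by $c$.*

*(ii) The same statements hold for the alternatives $\sup_z\rho_1(z)\ge C\varepsilon_n$ and $\sup_z\rho_1(z)\ge c\varepsilon_n$.*

The proof is in Section 6.4.

## 4. An example

**Example 1.** Let $X$ and $Z$ be univariate, let $Y$ have dimension $k$, and let $s_X=s_Y=s_Z=2$. Then
$$
\varepsilon_n=n^{-4/(11+k)},\qquad\delta_n=n^{-2/5}+n^{-8/(11+k)},\qquad\tau_n=n^{-4/(10+k)} .
$$
The parameter $E\rho_1^2(Z)$ therefore has exponent $2/5$ for all $k\le9$. The dimension of $Y$ begins to affect this exponent only at $k=10$.

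For comparison, Theorem 3.2 of [14] gives the usual estimator with bandwidth $h$ a noise level of order $\{(p+q)/(nh^d)\}^{1/2}$. Formally balancing this with the approximation errors gives the exponent $1/(2+\max(\alpha,\beta)+\gamma)$, which is smaller than the optimal one whenever $\alpha\ne\beta$. For $k=9$, this formal calculation gives $n^{-1/7}$, whereas $\varepsilon_n=n^{-1/5}$.

## 5. Concluding remarks

The minimax exponents for the maximal nonlinear conditional correlation, its square and their averages have been determined. A few points should be noted.

1. The rates for $\rho_1(z)$, for its supremum and for the two tests are exact. The exact powers of $\ln n$ for the square and for the averages are not determined here.

2. Only smoothness in $z$ is assumed in [14]. Some regularity in $(x,y)$ is necessary for a polynomial rate, since the exponents in the lower bounds tend to zero as $s_X\to0$.

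3. The lower bounds for averages use distributions for which two canonical coefficients change order. Faster rates may be possible when $\rho_1-\rho_2$ is bounded away from zero.

4. The estimators use the smoothness indices and $L$. Adaptation and finite-sample performance are not studied.

## 6. Proofs

### 6.1. Proof of Lemma 1

Put
$$
p_j=2^{\alpha j},\quad q_m=2^{\beta m},\quad N_m=n2^{-\gamma m},\quad\eta_j=2^{-M_j},\quad t_j=\varepsilon^2/\eta_j .
$$
Then $\varepsilon^2\le\eta_0\le\eta_j\le\varepsilon$, and for $m\le M_j$,
$$
\frac{p_j}{N_m}\le\eta_j^2,\qquad\frac{t_j^{-\alpha_*}}{N_m}\le\eta_j^2,\qquad\frac{p_Kq_K}{N_K^2}\le\varepsilon^4 . \tag{6.1}
$$
For the first inequality, $\alpha j+(2+\gamma)(K+\theta(K-j))$ is affine in $j$ and is at most $\log_2n$ at $j=0$ and at $j=K$. For the second, $\alpha_*(2K-M)+(2+\gamma)M$ increases in $M$ and is at most $\log_2n$ at $M=(1+\theta)K$. The third follows from $\kappa\ge(\alpha+\beta)/2$.

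Each $N_m$ in use is at least a positive power of $n$. Rescale a fixed polynomial basis to the level $m$ cube containing $z$. By (H1) and Bernstein's inequality, with high probability this cube contains at most $CN_m$ observations and the least squares Gram matrix is at least $cN_mI$. The weights reproduce polynomials, so in every block
$$
\sum_\ell|W_{m,\ell}|\le C,\qquad|W_{m,\ell}|\le\frac C{N_m},\qquad\Big|\sum_\ell W_{m,\ell}g(Z_\ell)-g(z)\Big|\le C2^{-m}\|g\|_{C^{s_Z}}. \tag{6.2}
$$
From now on, all the $Z_\ell$'s are conditioned on and (6.2) is assumed. Let $F_m=E\hat F_m$. By (3.1) and (6.2),
$$
\sup_y\|F_m(y)-P_KU(y)\|\le C2^{-m},\qquad\sup_y\|\Delta_jU(y)\|\le C2^{-j}. \tag{6.3}
$$

#### 6.1.1. Bounds for the noise

Elements of $H_K$ are identified with their coordinates in an orthonormal basis. The notation $|\cdot|$ is used for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm of a matrix. For a vector function $B$ of $y$, put
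$$
\|B\|_\infty=\sup_y|B(y)|,\qquad\|B\|_2^2=\int|B|^2dy,\qquad\|B\|_{\rm op}^2=\Big\|\int BB^Tdy\Big\| .
$$

The following result is the sharp Bernstein inequality of Brailovskaya and van Handel [4, Section 2], with their parameter $\sigma_*$ replaced by its upper bound $\nu$.

**Fact 2.** *Let $M$ be a sum of independent centered symmetric $D\times D$ matrices, each of norm at most $R_0$. Put $\sigma^2=\|EM^2\|$ and $\nu^2=\sup_{|A|\le1}E(\operatorname{tr}AM)^2$. For $t\ge0$, with probability at least $1-4De^{-t}$,*
$$
\|M\|\le2\sigma+C\big\{\nu^{1/2}\sigma^{1/2}(\ln D)^{3/4}+\nu t^{1/2}+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t\big\}.
$$

By Young's inequality, if $D\le n^C$, then with high probability
$$
\|M\|\le C\sigma+\Lambda(\nu+R_0). \tag{6.4}
$$
Symmetric dilation extends this to rectangular matrices, with $\sigma^2=\max(\|EMM^T\|,\|EM^TM\|)$.

A *noise of type $(j,m)$*, where $j\le\min(m,K)$, is the centered version of $\Pi\hat F_m$ or of $\Pi(\hat F_m-\hat F_{m-1})$, with $\Pi=P_j$ or $\Pi=\Delta_j$.

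**Lemma 2.** *Let $\xi$ be a noise of type $(j,m)$, and write $p=p_j$, $q=q_m$ and $N=N_m$. Let $B$ be a nonrandom vector function of dimension at most $n^C$.*

*(a) With high probability,*
$$
\Big\|\int\xi B^Tdy\Big\|\le\frac{(C\sqrt p+\Lambda)\|B\|_{\rm op}+C\|B\|_2}{\sqrt N}+\frac{\Lambda\sqrt p\,\|B\|_\infty}N .
$$

*(b) With high probability, $\|\xi\|_\infty\le\Lambda\sqrt p\,(\sqrt{q/N}+q/N)$.*

*(c) If $\xi_1,\dots,\xi_r$ are noises of types $(j_b,m_b)$ from different blocks, then*
$$
E\Big|\int\xi_1\otimes\cdots\otimes\xi_r\otimes B\,dy\Big|^2\le C\|B\|_2^2\;2^{\beta(\sum_bm_b-\max_bm_b)}\prod_b\frac{p_{j_b}}{N_{m_b}} .
$$

*(d) Let $\xi'$ be a noise of type $(j',m')$ from another block, where $m\le M_j$, $m'\le M_{j'}$ and $m+m'\le2K$. If $\omega$ is a nonrandom scalar function with $|\omega|\le C$, then $\|\int\omega\,\xi\xi'^Tdy\|\le\Lambda\varepsilon^2$ with high probability. When $j=j'=m=m'=K$, the factor $\Lambda$ can be replaced by $C$.*

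*Proof.* (a) Let $\Phi(x)=\Pi(\cdot,x)$. Then $|\Phi|^2\le Cp$ and $\int\Phi\Phi^Tdx\le I$. The matrix in question is a difference of at most two centered sums of the form
$$\sum_\ell W_{m,\ell}\,\Phi(X_\ell)\,(Q_mB)(Y_\ell)^T,$$
with $m-1$ in place of $m$ in the second sum. The projection $Q_m$ contracts $L^2$ and is bounded on $L^\infty$. Since $f\le L$, (6.2) gives
$$
\sigma^2\le\frac{C(p\|B\|_{\rm op}^2+\|B\|_2^2)}N,\qquad\nu^2\le\frac{C\|B\|_{\rm op}^2}N,\qquad R_0\le\frac{C\sqrt p\,\|B\|_\infty}N .
$$
Now apply (6.4).

(b) Let $B$ list the orthonormal polynomials on one cube of level $m$. Then $\|B\|_{\rm op}=1$, $\|B\|_2\le C$ and $\|B\|_\infty\le C\sqrt q$. On this cube, $\xi(y)=(\int\xi B^T)B(y)$. Apply (a) and take a union bound over the cubes.

(c) Write $y\sim y'$ if $y$ and $y'$ lie in one cube of level $\max(m-1,0)$. Independence of the observations, the kernel bounds and (6.2) give
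$$
|E\langle\xi(y),\xi(y')\rangle|\le\frac{Cp}N\big(q\,1_{\{y\sim y'\}}+1\big).
$$
The supremum of the right side is at most $Cpq/N$, and its integral in either variable is at most $Cp/N$. The expectation in (c) equals
$$\iint\langle B(y),B(y')\rangle\prod_bE\langle\xi_b(y),\xi_b(y')\rangle\,dy\,dy'.$$
Use the integral bound for a factor with the largest $m_b$, the supremum bound for the others, and $2|B(y)||B(y')|\le|B(y)|^2+|B(y')|^2$.

(d) Assume that $m\le m'$, so that $m\le K$. Put $p'=p_{j'}$, $N'=N_{m'}$ and $\bar p=\max(p,p')$. Then $p\le q$, and (6.1) gives
$$p/N\le\varepsilon^2,\qquad p'/N'\le\varepsilon^2,\qquad\bar pq/(NN')\le\varepsilon^4.$$
Applying (a) to an orthonormal basis of the range of $Q_m$ yields
$$\|\xi\|_{\rm op}\le(C+\Lambda q^{-1/2})\sqrt{q/N}.$$
Also, $\|\xi\|_2\le C\sqrt p\,\|\xi\|_{\rm op}$. Condition on $\xi$, apply (a) to $\xi'$ with $B=\omega\xi$, and use (b). The resulting bound is
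$$
(C+\Lambda\bar p^{-1/2})(C+\Lambda q^{-1/2})\sqrt{\frac{\bar pq}{NN'}}
+\Lambda\sqrt{\frac{pq}{NN'}}\sqrt{\frac{p'}{N'}}+\Lambda\frac{\bar pq}{NN'} .
$$
The last two terms are at most $\Lambda\varepsilon^3$, and the first is at most $\Lambda\varepsilon^2$. When all indices equal $K$, both $\bar p$ and $q$ are at least positive powers of $n$, so the whole bound is at most $C\varepsilon^2$. $\square$

#### 6.1.2. A perturbation bound

**Lemma 3.** *Fix $i$ and put $\lambda=\rho_i^2$. Let $R$ be the quadratic form of $|T-\lambda|$ in $L^2(v\,dx)$.*

*(a) For all $\phi$ and $j$,*
$$\rho_i\|\Delta_j\phi\|\le C\big\{\min(\rho_i,2^{-j})\|\phi\|+R(\phi)^{1/2}\big\}.$$

*(b) Suppose that on $H_K$, $\hat V\ge V/2$ and*
$$|\hat S-S|+\lambda|\hat V-V|\le R/2+\Gamma V$$
*for some $\Gamma\ge0$. Then $|\lambda_i(\hat S)-\lambda|\le C(\Gamma+\varepsilon^2)$.*

*Proof.* By (2.1), (H2) and (H3), $\|T\chi\|_{C^{s_X}}\le CS(\chi)^{1/2}$. Suppose that $\lambda>0$ and that $\psi$ lies in the spectral subspace where $T\ge\lambda/2$. Then $\psi=T\chi$ with $S(\chi)\le2V(\psi)/\lambda$, so
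$$
\|\psi\|_{C^{s_X}}\le C\|\psi\|/\rho_i . \tag{6.5}
$$

(a) The claim is trivial if $\lambda=0$. Otherwise, let $\psi$ be the component of $\phi$ in that spectral subspace. By (6.5) and (3.1), $\rho_i\|\Delta_j\psi\|\le C\min(\rho_i,2^{-j})\|\phi\|$. The other component satisfies $\lambda V(\phi-\psi)\le2R(\phi)$.

(b) Let $\phi_0,\phi_1,\dots$ be the eigenfunctions of $T$. The elements of $H_K$ that are $V$-orthogonal to $\phi_0,\dots,\phi_{i-1}$ form a subspace of codimension at most $i$. On it, $S-\lambda V=-R$, and hence $\hat S-\lambda\hat V\le2\Gamma\hat V$. The min–max principle gives $\lambda_i(\hat S)\le\lambda+2\Gamma$.

For the reverse bound, let $\psi$ range over the span of $\phi_0,\dots,\phi_i$, and put $\phi=P_K\psi$. By (6.5), $\lambda V(\psi-\phi)\le C_1\varepsilon^2V(\psi)$ for a constant $C_1$. There is nothing to prove if $\lambda\le4C_1\varepsilon^2$. Otherwise $V(\phi)\ge V(\psi)/4$, so these $\phi$'s form a space of dimension $i+1$.

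Let $\Pi$ be the spectral projection for $T<\lambda$. For $t\ge0$,
$$t-\lambda-|t-\lambda|/2\ge-\tfrac32\lambda1_{\{t<\lambda\}}.$$
Since $\Pi\psi=0$, it follows that
$$
(S-\lambda V-R/2)(\phi)\ge-\tfrac32\lambda V(\Pi(\phi-\psi))\ge-6C_1\varepsilon^2V(\phi).
$$
Thus $\hat S-\lambda\hat V\ge-2(\Gamma+6C_1\varepsilon^2)\hat V$ on this space, and the min–max principle completes the proof. $\square$

#### 6.1.3. Completion of the proof

For $\phi\in H_K$, put $|\phi|_*=\sum_{j=0}^K\eta_j\|\Delta_j\phi\|$. Then
$$\eta_0\|\phi\|\le|\phi|_*\le\Lambda\varepsilon\|\phi\|.$$
It is first shown that, with high probability,
$$
\|\tilde w-w\|_\infty\le\Lambda\varepsilon^{1/2},\qquad|\hat V(\phi)-V(\phi)|\le\Lambda\|\phi\|\,|\phi|_*\quad(\phi\in H_K). \tag{6.6}
$$
The first bound follows from (6.3) and Lemma 2(b), since $q_m/N_m\le C\varepsilon^2$ for $m=\lceil K/2\rceil$.

For the second, consider the form $\sum_\ell W_{M_j,\ell}\phi^2(X_\ell)$ on $H_j$. By (6.2), its mean is within $C\eta_j$ of $V$ in operator norm. The norms of its summands and its matrix variance are at most $Cp_j/N_{M_j}\le C\eta_j^2$. By the ordinary matrix Bernstein inequality [24], it is within $\Lambda\eta_j$ of $V$. Apply the associated bilinear error form to $\Delta_j\phi$ and $(P_j+P_{j-1})\phi$, and sum over $j$. This proves (6.6).

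In particular, $\hat V\ge V/2$. Block 0 is now also conditioned on, and (6.6) is assumed.

**Proof of (i).** Here $\theta=0$. Write $\hat F_K^{(b)}=F_K^{(b)}+\xi^{(b)}$. By (6.3) and (6.6), the part of $\hat S_1(\phi)$ without noise differs from $S(\phi)$ by at most
$$
C\big\{\varepsilon^2\|\phi\|^2+\varepsilon\|\phi\|S(\phi)^{1/2}+\varepsilon^{1/3}S(\phi)\big\}. \tag{6.7}
$$
The part with two noises is at most $C\varepsilon^2\|\phi\|^2$ by Lemma 2(d).

For the part with $\xi^{(1)}$ alone, let
$$G=\Big(\int F_K^{(2)}F_K^{(2)T}dy+\varepsilon^2I\Big)^{1/2},\qquad B=G^{-1}F_K^{(2)}/\tilde w.$$
Then $\|B\|_{\rm op}\le C$, $\|B\|_2\le C\sqrt{p_K}$ and $\|B\|_\infty\le C/\varepsilon$. Lemma 2(a) and (6.1) give
$$\Big\|\int\xi^{(1)}B^Tdy\Big\|\le\varepsilon(C+\Lambda p_K^{-1/2})\le C\varepsilon.$$
So this part is at most $C\varepsilon\|\phi\|\,\|G\phi\|$, and $\|G\phi\|\le C(S(\phi)^{1/2}+\varepsilon\|\phi\|)$. The part with $\xi^{(2)}$ alone is treated in the same way. Hence (6.7) bounds $|\hat S_1(\phi)-S(\phi)|$ for all $\phi\in H_K$.

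Since $S\le\rho_i^2V+R$, Lemma 3(b) applies for every $i$ with $\Gamma=C(\varepsilon^2+\varepsilon\rho_i+\varepsilon^{1/3}\rho_i^2)$. If $\rho_i\ge\varepsilon$, divide the resulting bound by $\rho_i$. If $\rho_i<\varepsilon$, both $\rho_i$ and $\lambda_i(\hat S_1)^{1/2}$ are at most $C\varepsilon$. This proves (i).

**Proof of (ii).** The main claim is that, with conditional probability at least $0.9$,
$$
|\hat S_2(\phi)-S(\phi)|\le\Lambda\big\{\varepsilon^2\|\phi\|^2+S(\phi)^{1/2}|\phi|_*\big\}\qquad\text{for all }\phi\in H_K. \tag{6.8}
$$

Let $U_{j,m}$ and $w_m$ be the means of $\hat U_{j,m}$ and $\hat w_m$ in a given block. Put
$$\bar U=\sum_{j,m}U_{j,m}=\sum_j\Delta_jF_{M_j},\qquad\bar w=\sum_mw_m.$$
By (6.3), uniformly in $y$,
$$
|U_{j,m}|+|w_m|\le C2^{-m},\quad|\Delta_j\bar U|\le C2^{-j},\quad|\langle\bar U-U,\phi\rangle|\le C|\phi|_*,\quad|\bar w-w|\le C\eta_0 . \tag{6.9}
$$
Write each factor in (3.3) as its mean plus a noise, and expand. There are at most $\Lambda$ terms, of four kinds.

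**(C1) No noise.** By (6.9), removing the restriction $\sum m_b\le2K$ changes the sum of these terms by at most $\Lambda\varepsilon^2\|\phi\|^2$. The unrestricted sum is
$$
\int\Omega\,\langle\bar U^{(1)},\phi\rangle\langle\bar U^{(2)},\phi\rangle\,dy,\qquad\Omega=\sum_{k=0}^3\frac{c_k}{\tilde w^{k+1}}\prod_{b=3}^{k+2}\bar w^{(b)} .
$$
By (3.2), (6.6) and (6.9), $|\Omega-1/w|\le C\eta_0+\Lambda\varepsilon^2\le\Lambda\eta_0$. So the unrestricted sum differs from $S(\phi)$ by at most
$$\Lambda\big\{\eta_0S(\phi)+S(\phi)^{1/2}|\phi|_*+|\phi|_*^2\big\},$$
which is within the bound in (6.8).

**(C2) One noise.** Fix its block and its type $(j,m)$, where $j=0$ for blocks 3, 4 and 5, and sum over the remaining indices. Removing the restriction changes the nonrandom coefficient of the noise by at most $\Lambda2^{m-2K}$ in supremum norm. By Lemma 2(c) and (6.1), the resulting change in the matrix of the quadratic form has root mean square norm at most $\Lambda2^{m-2K}\eta_j\le\Lambda\varepsilon^2$. It remains to treat the unrestricted coefficients.

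Let
$$G=\Big(\int\bar U^{(2)}\bar U^{(2)T}dy+t_j^2I\Big)^{1/2},\qquad B=G^{-1}\bar U^{(2)}.$$
Then $\|B\|_{\rm op}\le1$ and $\|B\|_\infty\le C/t_j$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\int\bar U^{(2)}\bar U^{(2)T}dy$. By (6.9), the sum of those after the first $\dim H_l$ is at most $C2^{-2l}$. Therefore
$$
\|B\|_2^2=\sum_k\frac{\mu_k}{\mu_k+t_j^2}\le C\min_{l\ge0}\big(2^{\alpha l}+t_j^{-2}2^{-2l}\big)\le Ct_j^{-\alpha_*}\le CN_m\eta_j^2 . \tag{6.10}
$$
Also,
$$
\|G\phi\|\le C\big\{S(\phi)^{1/2}+|\phi|_*+t_j\|\phi\|\big\}. \tag{6.11}
$$

If the noise $\xi$ comes from block 1, the term is $\int\Omega\langle\xi,\phi\rangle\langle B,G\phi\rangle\,dy$. Note that $t_j\sqrt{N_m}\ge\varepsilon^2/\eta_j^2\ge1$. Lemma 2(a), (6.1) and (6.10) then give $\|\int\xi(\Omega B)^Tdy\|\le\Lambda\eta_j$. So the term is at most $\Lambda\eta_j\|\Delta_j\phi\|\,\|G\phi\|$. Block 2 is symmetric.

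If the noise comes from block 3, 4 or 5, the term is
$$\int\Omega'\langle\xi,1\rangle\langle\bar U^{(1)},\phi\rangle\langle B,G\phi\rangle\,dy$$
for a nonrandom $\Omega'$ with $|\Omega'|\le C$. By Lemma 2(c) and (6.10), it is at most $\|\phi\|\,\|G\phi\|$ times a random variable that does not depend on $\phi$ and has root mean square at most $C\eta_0$.

In both cases, (6.11) and $\eta_jt_j=\varepsilon^2$ give a bound of the form (6.8).

**(C3) Two noises, from blocks 1 and 2.** Each such term is at most $\Lambda\varepsilon^2\|\phi\|^2$ by Lemma 2(d).

**(C4) All other terms.** Suppose that there are $r\ge2$ noises, of types $(j_b,m_b)$, and put
$$e=\alpha\sum_bj_b+\beta\Big(\sum_bm_b-\max_bm_b\Big).$$
At most two of the $j_b$'s are nonzero, $j_b\le\min(m_b,K)$ and $\sum_bm_b\le2K$. These facts imply that $e\le rK(\alpha+\beta)/2$, as follows.

- If $r=2$, at most one $j_b$ is nonzero, so $e\le\alpha K+\beta K$.
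- If $r\ge4$, then $e\le2K(\alpha+\beta)$.
- If $r=3$, order the levels as $m'\ge m''\ge m'''$. Then
$$
e\le\alpha(m'+2m''+m''')+(\beta-\alpha)(m''+m''')\le3\alpha K+\tfrac43(\beta-\alpha)K\le\tfrac32K(\alpha+\beta).
$$

By Lemma 2(c), the mean squared norm of the matrix of the term is thus at most
$$
C2^{e+2\gamma K}n^{-r}\le C2^{2\gamma K-rK(2+\gamma)}\le C\varepsilon^4 .
$$

In (C1)–(C4), at most $\Lambda$ random matrices have been bounded, either with high probability or in mean square. None of them depends on $\phi$. Markov's inequality and a union bound give (6.8).

Finally, fix $i$ and let $V(\phi)=1$. Use (6.6), (6.8), the inequalities $S(\phi)^{1/2}\le\rho_i+R(\phi)^{1/2}$ and $\rho_i^2\le\rho_i$, and Lemma 3(a). They give
$$
|\hat S_2-S|(\phi)+\rho_i^2|\hat V-V|(\phi)\le\Lambda\Big\{\varepsilon^2+\varepsilon R(\phi)^{1/2}+\sum_j\eta_j\min(\rho_i,2^{-j})\Big\}.
$$
Here $\eta_j\le2\varepsilon^{1+\theta}2^{\theta j}$ and $\min(\rho_i,2^{-j})\le\rho_i^{1-\theta}2^{-\theta j}$. So the right side is at most
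$$R(\phi)/2+\Lambda(\varepsilon^2+\varepsilon^{1+\theta}\rho_i^{1-\theta}).$$
Lemma 3(b) gives (ii). $\square$

### 6.2. Proof of Theorem 3.1

At each grid point, Hoeffding's inequality shows that the event in Lemma 1(ii) holds in more than half of the groups, except with probability $n^{-A}$. Here $A$ can be made arbitrarily large by the choice of the number of groups. The reduction of the sample size changes $\varepsilon$ by at most a factor $\Lambda$.

The grid has polynomially many points. Hence, with probability at least $1-1/n$, the bound in Lemma 1(i) and the bounds
$$
|\hat\lambda_{i,1}-\rho_i^2|\le\Lambda\delta_n,\qquad|\hat\lambda_{i,\theta_0}-\rho_i^2|\le\Lambda(\varepsilon_n^2+\varepsilon_n^{1+\theta_0}\rho_i^{1-\theta_0})
$$
hold for all $i$ at all grid points.

In the first case of (3.4), Lemma 1(i) gives $\rho_i\le2\varepsilon_n^{2/3}$, and then $|\hat\rho_i-\rho_i|\le C\varepsilon_n$. In the second case it gives $\rho_i\ge\varepsilon_n^{2/3}/2$, and then
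$$
|\hat\rho_i-\rho_i|\le|\hat\lambda_{i,\theta_0}-\rho_i^2|/\rho_i\le\Lambda\varepsilon_n^{1+\theta_0/3}\le\varepsilon_n .
$$
By Fact 1, passing from the grid to all $z$ adds at most $C/n$. On the exceptional event, all errors are at most 1. $\square$

### 6.3. Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1. For the averages, replace the distribution of $Z$ by its empirical distribution, which adds $O(n^{-1/2})$ to the risk. For $(E\rho_1^2(Z))^{1/2}$, this last claim uses $\operatorname{Var}(\rho_1^2(Z))\le E\rho_1^2(Z)$.

**Two families of distributions.** Let $a_0$ and $a_1$ be infinitely differentiable functions of $x$ with integral zero, unit $L^2$ norm and disjoint supports inside the open unit cube. Choose $b_0$ and $b_1$ in the same way for $y$. Let $\chi$ be an infinitely differentiable function of $z$, supported inside the open unit cube, with $0\le\chi\le1$ and value 1 at the center. If $d=0$, take $\chi=1$.

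For a small $u>0$, divide the range of $X$ into $p\asymp u^{-\alpha}$ cubes of side $1/\lceil u^{-1/s_X}\rceil$. Similarly, divide the ranges of $Y$ and $Z$ into $q\asymp u^{-\beta}$ and $J\asymp u^{-\gamma}$ cubes. Let $\chi_l$ be $\chi$ rescaled to the $l$th cube.

Let $a^*$ be the sum of the copies of $a_0$ rescaled to the $p$ cubes, and define $b^*$ likewise. For a vector $\sigma$ of $p+q$ signs, let $a^\sigma$ and $b^\sigma$ be the corresponding signed sums of copies of $a_1$ and $b_1$. Then $1,a^*,a^\sigma$ are orthonormal, and so are $1,b^*,b^\sigma$.

Let $Z$ be uniform and let $\varrho>0$ be a small constant. For $t_l\in[0,2]$ and $z$ in the $l$th cube, consider
$$
f(x,y|z)=1+\varrho u\chi_l(z)\{a^*(x)b^*(y)+t_l\,a^{\sigma_l}(x)b^{\sigma_l}(y)\} \tag{6.12}
$$
and
$$
f(x,y|z)=1+\varrho\,a_0(x)b_0(y)+\varrho\{1+u(t_l-1)\chi_l(z)\}a_1(x)b_1(y). \tag{6.13}
$$
In each variable, the Hölder norm of $f-1$ is at most $C\varrho$. The conditional marginals are uniform, so both families lie in $\mathcal P$ when $\varrho$ is small. The singular values can be read off, and they give, respectively,
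$$
\rho_1(z)=\varrho u\chi_l(z)\max(1,t_l),\qquad\rho_1(z)=\varrho\{1+u\chi_l(z)(t_l-1)_+\}. \tag{6.14}
$$
All signs will be drawn independently and uniformly.

**Likelihood ratios.** Replace the sample size by a Poisson variable with mean $2n$. The total variation distance between two mixtures for $n$ observations exceeds that for the Poisson experiment by at most $o(1)$, because the first $n$ observations can be retained. The data in different cubes of $Z$ are now independent.

On one cube, write the density as $f_0+tg_\sigma$, where $\int g_\sigma=0$. Let $\mathcal L_t$ be the likelihood ratio with respect to $t=0$, averaged over the signs. The exponential formula for Poisson processes gives
$$
E_0\mathcal L_t\mathcal L_{t'}=E_{\sigma,\sigma'}\exp\Big(2ntt'\int\frac{g_\sigma g_{\sigma'}}{f_0}\Big)=1+\sum_{k\ge1}A_k(tt')^k. \tag{6.15}
$$
For (6.13) there are no signs, and $0\le A_k\le\omega^k$ with $\omega\le C\varrho^2nu^{2+\gamma}$.

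For (6.12), $f_0=1$ on the support of $g_\sigma$. The exponent in (6.15) is therefore $tt'\mu\,\Sigma_p\Sigma_q$, where $\mu\le C\varrho^2nu^{2+\gamma}$ and $\Sigma_p$, $\Sigma_q$ are independent averages of $p$ and $q$ random signs. The odd coefficients vanish. Since $E\Sigma_p^{2k}\le(2k-1)!!\,p^{-k}$ and $\{(2k-1)!!\}^2\le(2k)!$, one again has $0\le A_k\le\omega^k$, now with
$$
\omega=\mu/\sqrt{pq}\le C\varrho^2nu^{2+\gamma+(\alpha+\beta)/2}. \tag{6.16}
$$

Take $u=\varepsilon_n$ in (6.12) and $u=n^{-1/(2+\gamma)}$ in (6.13). Choose $\varrho$ so small that $\omega\le1/64$ in both cases.

**Values at a point and the supremum.** Use only one function $\chi_l$, translated to have its center at the given point $z$, and compare $t=0$ with $t=2$. By (6.15), the chi-squared divergence is at most $\sum_{k\ge1}16^{-k}=1/15$.

By (6.14), for $r=1,2$, both $\rho_1^r(z)$ and $\sup\rho_1^r$ change by at least $cu^r$ in the first family and by at least $cu$ in the second. Le Cam's two-point inequality gives the stated lower bounds. If $d=0$, this also covers the averages.

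**Averages when $d\ge1$.** Put $k_0=\lceil\ln n\rceil$. There are probability measures $\pi_0$ and $\pi_1$ on $[0,2]$ with the same first $k_0$ moments such that
$$\int|t-1|\,d(\pi_1-\pi_0)\ge c/k_0.$$
This is the dual form of Bernstein's theorem on the approximation of the absolute value; see [17, 7]. It follows that
$$
\int\max(1,t)^r\,d(\pi_1-\pi_0)\ge c/k_0\qquad(r=1,2). \tag{6.17}
$$
For $r=2$, note that $\max(1,t)^2=2\max(1,t)-1+(t-1)_+^2$. By Jackson's theorem, the last term is uniformly within $C/k_0^2$ of a polynomial of degree $k_0$.

Draw the $t_l$'s independently from $\pi_0$, or independently from $\pi_1$. On each cube, (6.15) gives
$$
E_0\Big(\int\mathcal L_t\,d(\pi_1-\pi_0)\Big)^2=\sum_{k>k_0}A_k\Big(\int t^k\,d(\pi_1-\pi_0)\Big)^2\le16^{-k_0}.
$$
Since $J\le Cn$, the two mixtures for the whole experiment are at total variation distance at most $J4^{-k_0}=o(1)$.

By (6.14), in the two families $E\rho_1^r(Z)$ equals, respectively,
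$$
(\varrho u)^r\Big(\int\chi^r\Big)\frac1J\sum_l\max(1,t_l)^r
\qquad\text{and}\qquad
\varrho^r+r\varrho^ru\Big(\int\chi\Big)\frac1J\sum_l(t_l-1)_++O(u^2).
$$
The averages over $l$ have standard deviation $O(J^{-1/2})=o(1/k_0)$. By (6.17), under the two priors $E\rho_1^r(Z)$ lies, with probability tending to one, in two intervals separated by $cu^r/k_0$ in the first family and by $cu/k_0$ in the second. In the first family $E\rho_1^2(Z)\asymp u^2$, so its square root is separated by $cu/k_0$.

An estimator with maximal risk of smaller order than the separation would distinguish the two mixtures with error tending to zero. This is impossible, and the lower bounds follow. $\square$

### 6.4. Proof of Theorem 3.3

**Lower bounds.** Delete the term $a^*b^*$ from (6.12). The null distribution is then obtained by taking all $t_l=0$, and (6.15) and (6.16) are unchanged.

For (ii), take $u=\varepsilon_n$, with $t_l=1$ on one cube and $t_l=0$ elsewhere. Then $\sup\rho_1=\varrho u$, and the chi-squared divergence is at most $2\omega^2\le C\varrho^4$.

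For (i), take $u=\tau_n$ and all $t_l=1$. Then $E\rho_1^2(Z)=\varrho^2u^2\int\chi^2$, and the chi-squared divergence is at most
$$(1+2\omega^2)^J-1\le\exp\big(C\varrho^4n^2u^{4+\alpha+\beta+\gamma}\big)-1=\exp(C\varrho^4)-1.$$

For small $\varrho$, the total variation distance is less than $1-2a$ in both cases, as required.

**Upper bounds.** For (ii), reject when $\sup_z\hat\rho_1(z)$ exceeds a large multiple of $\varepsilon_n$, and apply Theorem 3.1 and Markov's inequality.

For (i), products of residuals, as in [22], are combined with a quadratic test, as in [15]. Split the sample into three parts. From the first, construct $\hat w(y|z)$ in the same way as $\tilde w$, but at a level $m$ with $2^{m(2+\beta+\gamma)}\asymp n$. Construct $\hat v(x|z)$ symmetrically.

By (6.2) and Lemma 2(b), whose proof does not use (6.1), at each $z$ their supremum errors are at most $\Lambda n^{-1/(2+\beta+\gamma)}$ and $\Lambda n^{-1/(2+\alpha+\gamma)}$ with high probability. Both estimators are bounded, and
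$$
\frac1{2+\alpha+\gamma}+\frac1{2+\beta+\gamma}\ge\frac4{4+\alpha+\beta+2\gamma}>\frac2{4+\alpha+\beta+\gamma}.
$$
With norms now taken in $L^2(dx\,dy\,dz)$, it follows that $E\|(\hat v-v)(\hat w-w)\|=o(\tau_n)$ uniformly over $\mathcal P$.

Condition on the first part. For a function $g(x,y,z)$, put
$$
\mathcal Ag=g-\int g\,\hat v\,dx-\int g\,\hat w\,dy+\iint g\,\hat v\hat w\,dx\,dy .
$$
This operator is bounded on $L^2$. With $D=f-vw$,
$$
E\,\mathcal Ag(X,Y,Z)=\int g\,f_Z\{D+(\hat v-v)(\hat w-w)\}.
$$

Let $\Pi$ project onto the tensor product of the three piecewise polynomial spaces at a level $m$ with $2^{-m}\asymp\tau_n$. Let $(g_l)$ be an orthonormal basis of this space, which has $O(\tau_n^{-\alpha-\beta-\gamma})$ elements. Let $\hat\mu$ and $\hat\mu'$ be the sample means of the vector $(\mathcal Ag_l)_l$ over the other two parts.

These vectors have a common mean $\mu$ and covariance matrices at most $CI/n$. Hence $\langle\hat\mu,\hat\mu'\rangle$ has mean $|\mu|^2$ and variance at most
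$$
C\big(n^{-2}\tau_n^{-\alpha-\beta-\gamma}+n^{-1}|\mu|^2\big)\le C(\tau_n^4+\tau_n^2|\mu|^2).
$$

Under conditional independence $D=0$, so $|\mu|=o_P(\tau_n)$. In general, $\|D-\Pi D\|\le C\tau_n$ by (H2), and $\|\Pi(f_Z\Pi D)\|\ge\|\Pi D\|/L$ by (H1). Therefore
$$|\mu|\ge\|D\|/L-C\tau_n-o_P(\tau_n).$$
Finally, $\rho_1(z)$ is at most the $L^2(dx\,dy)$ norm of $D/\sqrt{vw}$, so $E\rho_1^2(Z)\le L^3\|D\|^2$. Reject when $\langle\hat\mu,\hat\mu'\rangle$ exceeds a large multiple of $\tau_n^2$. Chebyshev's inequality gives (i). $\square$
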